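\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Spectral randomness tests are asymptotically independent of all low-memory streaming tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iwasaki and Umeno proposed a randomness test based on the variance of the power spectrum, and left open whether it is independent of the other tests of NIST SP800-22.
We prove that their test and the Discrete Fourier Transform Test are asymptotically independent of every algorithm that scans an $n$-bit sequence for $T$ steps with $S$ bits of memory, provided $TS=o(n^2)$.
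The other fourteen tests of the suite together form one such algorithm.
Up to logarithmic factors, we also show that the largest attainable correlation with the variance statistic is $\sqrt{TS}/n$, and that the number of weak periodic components needed for detection is $n^{3/2}/\sqrt{TS}$.
\end{abstract}

\section{Introduction}
A randomness test examines the null hypothesis that the bits of a sequence are independent and fair.
In practice many tests are applied to the same sequence; NIST SP800-22 \cite{NIST} has fifteen.
To give the whole suite a significance level, or to decide that one test is superfluous, one needs the joint behavior of the tests.

Two tests use the Fourier spectrum to look for periodic features.
Let $n$ be even and $x_0,\dots,x_{n-1}\in\{1,-1\}$.
They proceed as follows.
\begin{enumerate}
\item With $\omega=e^{2\pi i/n}$, compute $y_j=n^{-1/2}\sum_t x_t\omega^{jt}$ and $I_j=|y_j|^2$.
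\item The Discrete Fourier Transform Test (DFTT) of the suite and the variance test of Iwasaki and Umeno \cite{IU} compute, respectively,
\[
N_1=\#\{0\le j<n/2: I_j<\log 20\},\qquad
\tilde V_n=\frac1{\sqrt{2n}}\sum_{j=0}^{n/2-1}(I_j^2-2).
\]
\item Convert the statistic to a two-sided p-value by a normal approximation.
\end{enumerate}

Most work on these tests concerns their individual distributions.
Kim et al.\ \cite{Kim} and Pareschi et al.\ \cite{Pareschi} fitted the variance of $N_1$ numerically.
Iwasaki \cite{Iw18} derived it under a distributional assumption, and Okada and Fukushima \cite{OF} revisited that derivation.
Fa\"y and Soulier \cite{FS} proved limit theorems for such statistics under a smoothness condition that excludes bits.
Iwasaki and Umeno introduced $\tilde V_n$ because its moments can be computed.
They closed their paper with the problem of its independence from the other tests of the suite.

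Dependence within the suite has mainly been studied by experiment \cite{Fan,Sulak}.
Joint limit laws are known for pairs of template matching tests \cite{Iw19} and for some other groups of non-spectral tests, see for example \cite{Sav}.
These results use the particular form of each statistic.
To our knowledge, the following questions have remained open.
\begin{itemize}
\item Are the spectral tests independent of all the remaining tests taken together, and of tests that may be added later?
\item The fast Fourier transform keeps the whole sequence in memory. Can a test with much less memory detect the same periodic features?
\end{itemize}

We answer both questions without using the form of the other tests.
Consider any algorithm that moves back and forth along the sequence for $T$ steps and has $S$ bits of memory.
\begin{itemize}
\item If $TS=o(n^2)$, its output is asymptotically independent of the two spectral tests.
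The same holds if it reads $O(n)$ bits in an arbitrary fixed order and $S=o(n)$ (Theorem \ref{T1}).
The independence passes to second-level tests, uniformly in the number of sequences (Corollary \ref{C1}).
\item Suppose the bits are biased by $m$ sinusoids of amplitude $n^{-1/2}$ with unknown frequencies.
The variance test detects them when $m/\sqrt n\to\infty$, which is optimal.
For the best algorithm with time $T$ and memory $S$, the threshold is $n^{3/2}/\sqrt{TS}$ up to logarithmic factors (Theorem \ref{T2}).
\item The largest correlation between $\tilde V_n$ and the output of such an algorithm is $\sqrt{TS}/n$ up to logarithmic factors (Theorem \ref{T3}).
\end{itemize}

The main tool is a bound on the conditional mean of a multilinear form of any degree, given a conversation among any number of parties (Proposition \ref{P1}).
Its closest predecessors concern the inner product of two vectors held by two parties.
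Chakrabarti and Regev \cite{CR} and Vidick \cite{Vid} showed that the inner product stays spread out on large product sets, and we build on that idea.
The inner product case of our bound is essentially due to Hadar et al.\ \cite{HLPS}; see also Girish et al.\ \cite{GSTW}.
Memory lower bounds for other statistical problems on streams are given in \cite{BGL,GHPS}.

Section 2 expands the spectral statistics into multilinear forms.
Section 3 bounds what a test with limited memory can learn about such forms.
Section 4 proves independence, Section 5 evaluates detection power, and Section 6 concludes.

\section{Expansion of spectral statistics}
We write $\|\cdot\|$ for the $L^2$ norm of a random variable, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ for the operator and Frobenius norms.
The letters $C,c$ denote positive absolute constants that may change from line to line.
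Constants in $O(\cdot)$ may depend on objects that are fixed as $n\to\infty$.
The bits are independent and fair unless stated otherwise.

Let $\mathcal F$ be the linear span of the polynomials and the indicators of intervals on $[0,\infty)$.
The Laguerre polynomials $L_d$ form an orthonormal basis for the weight $e^{-u}$.
For $h\in\mathcal F$ put
\[
h_d=\int_0^\infty h(u)L_d(u)e^{-u}du,\qquad
W_h=\sqrt{\frac2n}\sum_{j=0}^{n/2-1}\bigl(h(I_j)-h_0\bigr).
\]
The choice $h(u)=u^2/2$ gives $\tilde V_n$.
The indicator of $[0,\log20)$ gives $(N_1-0.95\,n/2)/\sqrt{n/2}$.

\subsection{Additive forms}
Every function of the bits is a multilinear polynomial $P=\sum_U\hat P(U)x^U$, where $x^U=\prod_{t\in U}x_t$.
Let $D_tP$ be its partial derivative in $x_t$, and define
\[
\Gamma_P=\bigl(\E[D_sP\,D_tP]\bigr)_{s,t},\qquad
\gamma(P)=\|\Gamma_P\|_{op}=\max_{|v|=1}\Bigl\|\sum_t v_tD_tP\Bigr\|^2 .
\]
These quantities do not change if the $x_t$ are replaced by other independent variables of mean $0$ and variance $1$.

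For a set $U$ of $2d$ positions, let $\nu(U)$ count the $d$-element subsets of $U$ whose sum is congruent modulo $n$ to the sum of the other $d$ elements.
Then $\nu(U)\le4^d$, and $\nu(U)=0$ when $d=1$.
For $d\ge2$, an \emph{additive form} of degree $2d$ is a polynomial $\sum_{|U|=2d}\hat P(U)x^U$ such that $|\hat P(U)|\le n^{1/2-d}$, and $\hat P(U)=0$ whenever $\nu(U)=0$.
The basic example, up to a constant factor, is
\[
Q_d=\frac{d!}{\sqrt2}\,n^{1/2-d}\sum_{|U|=2d}\nu(U)x^U .
\]

\begin{lemma}\label{L1}
Put $\beta_d=C^d/(2d)!$ with $C$ large enough.
An additive form $P$ of degree $2d$ satisfies $\gamma(P)\le\beta_d/n$, and $\|D_sD_tP\|^2\le\beta_d/n^2$ for $s\ne t$.
If every monomial of $P$ contains two positions at distance at most $\lambda$, then
\[
\gamma(P)\le\beta_d\lambda/n^2,\qquad \|P\|^2\le\beta_d\lambda/n .
\]
\end{lemma}
\begin{proof}
A set of $2d-1$ positions can be completed to a set with $\nu>0$ in at most $4^d$ ways.
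The Cauchy--Schwarz inequality therefore gives $\gamma(P)\le4^d\max_s\|D_sP\|^2$.
Also $\|P\|^2\le\sum_s\|D_sP\|^2$.

We count the monomials that contain $s$ and a pair at distance at most $\lambda$.
Order their other $2d-1$ elements.
Choose the signs in the congruence, and choose which two elements are close.
One member of that pair, other than $s$, has at most $2\lambda$ values once its partner is fixed.
Since $2d\ge4$, some element is neither $s$ nor in the pair, and the congruence determines it.
So there are at most $C^d\lambda n^{2d-3}/(2d-1)!$ monomials, each with squared coefficient at most $n^{1-2d}$.
This proves the last two bounds, and $\lambda=n$ gives the first.
Similarly, at most $4^dn^{2d-3}/(2d-2)!$ monomials contain both $s$ and $t$.
\end{proof}

\begin{lemma}\label{L2}
For fixed $K$, the forms $Q_2,\dots,Q_K$ converge jointly in distribution to independent standard normal variables.
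\end{lemma}
\begin{proof}
We use the following criterion, proved for normal variables in \cite{NP,PT} and transferred to fair signs by \cite{NPR}.
Take finitely many sequences of homogeneous multilinear forms, with fixed distinct degrees at least $2$ and variances tending to $1$.
View each symmetric coefficient array as a matrix $A$ by splitting its arguments into two nonempty groups.
If $\|A^\top A\|_F\to0$ for every splitting, the forms converge jointly to independent standard normal variables.

Here $\sum_U\nu(U)=(1+O(1/n))n^{2d-1}/(d!)^2$.
Moreover $\nu(U)\in\{0,2\}$, except for the $O(n^{2d-2})$ sets that satisfy two congruences with nonproportional sign vectors.
Hence $\|Q_d\|\to1$.
If $r$ arguments index the rows of $A$, each row has $O(n^{2d-r-1})$ nonzero entries and each column has $O(n^{r-1})$.
The entries are $O(n^{1/2-d})$, so Schur's test gives $\|A\|_{op}=O(n^{-1/2})$.
Thus $\|A^\top A\|_F\le\|A\|_{op}\|A\|_F\to0$.
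\end{proof}

\subsection{Polynomial statistics}
The next lemma extends the fourth-degree expansion in \cite{IU}.

\begin{lemma}\label{L3}
For a fixed polynomial $h$, we have $\|W_h-\sum_{d\ge2}(-1)^dh_dQ_d\|=O(n^{-1/2})$.
In particular $\|\tilde V_n-Q_2\|=O(n^{-1/2})$.
\end{lemma}
\begin{proof}
It suffices to take $h(u)=u^k$ with $k\ge1$, for which $h_d=(-1)^dk!\binom kd$.
We have
\[
n^{-1/2}\sum_{j=0}^{n-1}I_j^k
=n^{1/2-k}\sum_{a_1+\dots+a_k\equiv b_1+\dots+b_k}x_{a_1}\cdots x_{a_k}x_{b_1}\cdots x_{b_k}.
\]
Sort the terms by the pattern of equalities among the $2k$ indices.
Suppose a pattern has $r$ classes of odd size and $r'$ classes of even size, so that $r+2r'\le2k$.
The \emph{charge} of a class is its number of $a$'s minus its number of $b$'s.
A class of nonzero charge has at most $k$ possible values once the others are fixed.

If an even class has nonzero charge, the pattern gives $O(n^r)$ monomials, each $O(n^{r'-1})$ times.
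Its contribution has squared norm $O(n^{r+2r'-2k-1})=O(1/n)$.

Now let all even classes have charge zero.
If $r>0$, there are $O(n^{r-1})$ monomials, each occurring $O(n^{r'})$ times, so the squared norm is $O(n^{r+2r'-2k})$.
If $r=0$, the contribution is a constant of size $O(n^{r'+1/2-k})$.
In both cases the norm is $O(n^{-1/2})$ unless $r+2r'=2k$.

The remaining patterns match $k-d$ of the $a$'s with $k-d$ of the $b$'s and leave the other indices single.
There are $\binom kd^2(k-d)!$ of them.
Up to a deterministic factor $1+O(1/n)$, each contributes $\sqrt n$ if $d=0$, nothing if $d=1$, and $\sqrt2\,d!\,Q_d$ if $d\ge2$.
Hence, with an error of norm $O(n^{-1/2})$,
\[
\frac1{\sqrt{2n}}\sum_{j=0}^{n-1}(I_j^k-k!)=k!\sum_{d=2}^k\binom kd Q_d .
\]
The left side differs from $W_h$ by $O(n^{-1/2})$ in norm, because $I_j=I_{n-j}$ and $I_0,I_{n/2}$ have bounded moments.
\end{proof}

\subsection{Threshold statistics}
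To treat $N_1$, we must show that a function of small norm gives a statistic of small norm.

\begin{lemma}\label{L4}
For $g\in\mathcal F$, we have $\limsup_n\|W_g\|^2\le\sum_{d\ge1}g_d^2$.
\end{lemma}
\begin{proof}
We may assume $g_0=0$.
Call $j$ \emph{good} if $1\le j<n/2$ and $\gcd(j,n)\le n^{2/3}$.
For any other $j<n/2$, the reduced denominator of $j/n$ is a divisor of $n$ below $n^{1/3}$.
There are at most $n^{1/3+o(1)}$ such $j$, and $\|g(I_j)\|=O(1)$, so we may delete them from $W_g$.

Let $j\ne k$ be good.
The characteristic function of $(y_j,y_k)$ at $(\zeta,\zeta')\in\mathbb C^2$ is
\[
\chi(\zeta,\zeta')=\prod_t\cos(a_t+b_t),\qquad
a_t=\frac{\mathrm{Re}(\bar\zeta\omega^{jt})}{\sqrt n},\quad
b_t=\frac{\mathrm{Re}(\bar\zeta'\omega^{kt})}{\sqrt n}.
\]
Put $\rho^2=|\zeta|^2+|\zeta'|^2$. Then $\sum_ta_tb_t=0$ and $\sum_t(a_t+b_t)^2=\rho^2/2$.

\emph{Step 1: decay.} We claim that, for large $n$,
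\begin{equation}\label{decay}
|\chi(\zeta,\zeta')|\le\exp\bigl(-c\min(\rho^2,n^{1/3})\bigr)\qquad(\rho\le n^5).
\end{equation}
Let $\Theta$ be the Euclidean distance from $(a_t+b_t)_t$ to $(\pi\mathbb Z)^n$, so that $|\chi|\le e^{-\Theta^2/2}$.
If $\rho\le\sqrt n$, all entries are at most $\sqrt2<\pi/2$ in absolute value, and $\Theta^2=\rho^2/2$.

For larger $\rho$ we take finite differences, an idea used for random polynomials in \cite{KS,CN}.
By the pigeonhole principle, at least $n^{3/4}/4$ residues $r$ make both $jr/n$ and $kr/n$ lie within $n^{-1/8}$ of an integer.
Since $j$ and $k$ are good, at most $6n^{2/3}$ residues make one of them lie within $n^{-1/3}$ of an integer.
So for some $r$, both $|\omega^{jr}-1|$ and $|\omega^{kr}-1|$ lie in $[4n^{-1/3},2\pi n^{-1/8}]$.

The difference of the sequence $a_t+b_t$ with step $r$ is a sequence of the same form.
Its $\rho$ is multiplied by a factor in that interval, and its $\Theta$ is at most doubled.
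Repeat until $\rho\le\sqrt n$ for the first time.
This takes at most $40$ differences, and then $\rho\ge n^{1/6}$.
The original sequence thus has $\Theta^2\ge4^{-40}n^{1/3}/2$, which proves (\ref{decay}).

\emph{Step 2: densities.}
Call $(j,k)$ \emph{resonant} if one of $3j\pm k$, $j\pm3k$, $2j\pm2k$ is divisible by $n$.
There are $O(n)$ resonant pairs.
For the other pairs, $\sum a_t^3b_t=\sum a_tb_t^3=0$ and $\sum a_t^2b_t^2=|\zeta|^2|\zeta'|^2/(4n)$.
From $\log\cos u=-u^2/2-u^4/12+O(u^6)$ we get, for $\rho\le\log n$,
\[
\chi(\zeta,\zeta')-\chi(\zeta,0)\chi(0,\zeta')
=-\frac{|\zeta|^2|\zeta'|^2}{8n}e^{-\rho^2/4}+O(n^{-2+o(1)}).
\]
For resonant pairs this difference is $O(n^{-1+o(1)})$.
In the same range $\chi(\zeta,0)=e^{-|\zeta|^2/4}+O(n^{-1+o(1)})$.

Let $z_j=y_j+n^{-3}G_j$, where the $G_j$ are independent standard complex normal variables, independent of the bits.
This multiplies $\chi$ by $\exp(-n^{-6}\rho^2/4)$, so the region $\rho>n^5$ is negligible in Fourier inversion.
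The region $\log n<\rho\le n^5$ is negligible by (\ref{decay}).
Let $p(z)=\pi^{-1}e^{-|z|^2}$, and let $\ell$ be its Laplacian.
The densities of $z_j$ and of a nonresonant pair $(z_j,z_k)$ satisfy, uniformly,
\begin{align*}
p_j(z)&=p(z)+O(n^{-1+o(1)}),\\
p_{jk}(z,z')-p_j(z)p_k(z')&=-\frac{\ell(z)\ell(z')}{8n}+O(n^{-2+o(1)}).
\end{align*}
For resonant pairs the second difference is $O(n^{-1+o(1)})$.

\emph{Step 3: second moment.}
Put $g^*(z)=g(|z|^2)$ for $|z|\le\log n$, and $g^*(z)=0$ otherwise.
By Hoeffding's inequality, $|z_j|\le\log n$ and $|z_j-y_j|\le n^{-2}$ except with probability smaller than every power of $1/n$.
Since $p_j$ is bounded, $z_j$ lies within $n^{-2}$ of a discontinuity of $g(|z|^2)$ with probability $O(n^{-2})$.
Hence $\|g(I_j)-g^*(z_j)\|\le n^{-1+o(1)}$, and we may replace $g(I_j)$ by $g^*(z_j)$ in $W_g$.

By Step 2, $g^*(z_j)$ has mean $O(n^{-1+o(1)})$ and second moment $\sum_dg_d^2+o(1)$.
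A resonant pair has covariance $O(n^{-1+o(1)})$.
Any other pair has covariance
\[
-\frac1{8n}\Bigl(\int g^*\ell\Bigr)^2+O(n^{-2+o(1)})\le O(n^{-2+o(1)}).
\]
Summing these bounds and multiplying by $2/n$ proves the lemma.
\end{proof}

Apply Lemma \ref{L3} to $\sum_{d\le K}h_dL_d$ and Lemma \ref{L4} to the rest of $h$.
For every $h\in\mathcal F$ this gives
\begin{equation}\label{expansion}
\limsup_{n\to\infty}\Bigl\|W_h-\sum_{d=2}^K(-1)^dh_dQ_d\Bigr\|^2\le\sum_{d>K}h_d^2 .
\end{equation}

\section{Tests with limited memory}
\subsection{Model of a test}
Let $T\ge n$ and $S\ge1$ be integers.
A \emph{$(T,S)$-test} is a machine with at most $2^S$ states and one head, which starts at position $0$ of the read-only sequence.
In each step it changes state, and then moves one position left or right, or halts.
These actions are arbitrary functions of the state, the position and the scanned bit.
It halts within $T$ steps, and its output $Y$ is its final state.
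Thus an algorithm with $p$ passes has $T=O(pn)$.
We write
\[
\varepsilon=TS/n^2 .
\]

A \emph{fixed-order test} instead reads an arbitrary list of $T$ positions chosen in advance, with repetitions allowed.
It has at most $2^S$ states, and its transitions may depend on the step number.
Our upper bounds are uniform over machines, so they extend to randomized machines by conditioning on the random choices.

We use crossing sequences, as in \cite{Cob}.
Cut the sequence into intervals, with a cut before each position congruent to $s$ modulo $\lambda$.
Let $\Pi_{\lambda,s}$ list the state and the direction of the head at each crossing of a cut, followed by the final state.
Let $H$ denote Shannon entropy, with natural logarithms.

\begin{lemma}\label{L5}
For a $(T,S)$-test, $\Pi_{\lambda,s}$ determines $Y$, and each level set of $\Pi_{\lambda,s}$ is a Cartesian product over the intervals.
For $\lambda\le2n$ and any distribution of the input, the average of $H(\Pi_{\lambda,s})$ over $s$ is at most $CTS/\lambda$.
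\end{lemma}
\begin{proof}
A list prescribes how every visit to every interval begins and ends.
Whether a visit ends as prescribed depends only on the bits of that interval, which gives the product structure.
Each step crosses a cut for one of the $\lambda$ shifts, so the list has at most $T/\lambda+1$ entries on average.
It has a prefix code with $S+2$ bits per entry.
\end{proof}

\subsection{Conditional mean of a multilinear form}
Let $\xi=(\xi_t)$ consist of independent, finitely valued variables with mean $0$, variance $1$ and $|\xi_t|\le2$.
Partition the positions into \emph{cells}.
A monomial is \emph{transversal} if it has at most one variable in each cell.

Conditioning on a single product set can shift the mean of a transversal form by a large amount.
We show that it cannot reduce the variance much.
Since the total variance is fixed, the shifts are then small on average.

\begin{proposition}\label{P1}
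Let $\Pi$ be a function of $\xi$ whose level sets are Cartesian products over the cells.
Let $P$ be a homogeneous multilinear form of degree $k\ge1$ with only transversal monomials.
Then
\[
\bigl\|\E[P(\xi)\mid\Pi]\bigr\|^2\le C\,2^k\,\gamma(P)\,H(\Pi).
\]
\end{proposition}
\begin{proof}
Fix a level set $E$, of probability $e^{-\kappa}$.
Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $\xi$ given $E$.
The cells are independent given $E$, so $\Sigma$ is block diagonal.
Write
\[
\Sigma=\Id+\Delta+\Delta',
\]
where $\Delta'$ is the positive part of the symmetric matrix $\Sigma-2\,\Id$.
Then $\|\Delta\|_{op}\le1$ and $\Delta\Delta'=\Delta'$.

\emph{Step 1: the covariance matrix.} We show that
\begin{equation}\label{cov}
|\mu|^2+\|\Delta\|_F^2+\tr\Delta'\le C\kappa .
\end{equation}
Jensen's inequality gives $\E[Z\mid E]\le\kappa+\log\E e^Z$ for every random variable $Z$.
Take $Z=\langle\mu,\xi\rangle/4$.
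Hoeffding's lemma gives $\log\E e^Z\le|\mu|^2/8$, so $|\mu|^2\le8\kappa$.

The Hanson--Wright inequality \cite{RV}, in its exponential moment form, gives absolute constants $c_0,C_0$ such that
\[
\log\E\exp(\xi^\top B\xi-\tr B)\le C_0\|B\|_F^2
\]
for every symmetric $B$ with $\|B\|_{op}\le c_0$.
Take $B=b\Delta$ with $0<b\le c_0$, and put $w=\tr(\Delta(\Sigma-\Id))=\|\Delta\|_F^2+\tr\Delta'$.
Then
\[
b(w-8\kappa)\le b(w+\mu^\top\Delta\mu)\le\kappa+C_0b^2w .
\]
A small absolute value of $b$ proves (\ref{cov}).

\emph{Step 2: the conditional variance.}
The difference $P(\xi)-P(\xi-\mu)$ is a sum of terms, each depending on fewer than $k$ cells.
Given $E$, each monomial of $P(\xi-\mu)$ is a product of centered variables from $k$ independent cells.
It is therefore orthogonal to all these terms and to constants.
Hence $\Var(P\mid E)\ge\E[P(\xi-\mu)^2\mid E]$.

Define the symmetric array $f(t_1,\dots,t_k)=\hat P(\{t_1,\dots,t_k\})/\sqrt{k!}$, with $f=0$ if an index repeats.
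Then $|f|^2=\|P\|^2$, and for every symmetric $B$,
\begin{equation}\label{marg}
\langle f,(B\otimes\Id\otimes\dots\otimes\Id)f\rangle=\tr(B\Gamma_P)/k .
\end{equation}
Two centered transversal monomials are orthogonal unless they occupy the same cells.
In that case their inner product is the product of the corresponding entries of $\Sigma$.
It follows that
\[
\E[P(\xi-\mu)^2\mid E]=\langle f,\Sigma^{\otimes k}f\rangle\ge\langle f,(\Id+\Delta)^{\otimes k}f\rangle ,
\]
where the inequality holds because $\Sigma\succeq\Id+\Delta\succeq0$.

Expand the last tensor power.
The term without $\Delta$ is $\|P\|^2$.
By (\ref{marg}), the terms with one $\Delta$ sum to $\tr(\Delta\Gamma_P)$.
By symmetry, each other term has the form $\langle f,(\Delta\otimes\Delta\otimes A)f\rangle$ with $\|A\|_{op}\le1$.
Its absolute value is at most
\[
|(\Delta\otimes\Id\otimes\Id)f|\;|(\Id\otimes\Delta\otimes A)f|
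\le\tr(\Delta^2\Gamma_P)/k\le\gamma(P)\|\Delta\|_F^2 .
\]
Now $\Delta=(\Sigma+\mu\mu^\top-\Id)-\mu\mu^\top-\Delta'$, so (\ref{cov}) yields
\[
\Var(P\mid E)\ge\|P\|^2+\tr\bigl((\Sigma+\mu\mu^\top-\Id)\Gamma_P\bigr)-C2^k\gamma(P)\kappa .
\]

\emph{Step 3: averaging.}
Over the level sets, $\Sigma+\mu\mu^\top$ averages to $\E[\xi\xi^\top]=\Id$, and $\kappa$ averages to $H(\Pi)$.
The identity $\|\E[P\mid\Pi]\|^2=\|P\|^2-\E\Var(P\mid\Pi)$ finishes the proof.
\end{proof}

\subsection{Summation over scales}
Short intervals make more monomials transversal, but they also make the crossing sequence longer.
We treat each monomial at the largest scale at which it is transversal.

\begin{proposition}\label{P2}
Let the bits be independent with means $\theta_t\in[-1/2,1/2]$, and put $\xi_t=(x_t-\theta_t)/\sqrt{1-\theta_t^2}$.
For every additive form $P$ of degree $2d$ and every $(T,S)$-test with $\varepsilon\le1$,
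\[
\bigl\|\E[P(\xi)\mid Y]\bigr\|\le\frac{C^d}{\sqrt{(2d)!}}\,\sqrt\varepsilon\,\log(e/\varepsilon).
\]
\end{proposition}
\begin{proof}
Note that $|\xi_t|\le2$ and $\varepsilon n\ge1$.
Let $\lambda_0,\dots,\lambda_r$ be the consecutive powers of two, from the first that is at least $\varepsilon n$ to the first that is at least $n$.
Then $\lambda_0\le2\varepsilon n$ and $r\le\log_2(2/\varepsilon)$.
For a shift $s$, the partitions into intervals of lengths $\lambda_0,\dots,\lambda_r$ are nested.
The last has at most two cells, so no monomial of $P$ is transversal for it.

Write $P=P_*+\sum_{l<r}P_l$.
Here $P_*$ collects the monomials that are not transversal at scale $\lambda_0$, and $P_l$ those that are transversal at scale $\lambda_l$ but not at scale $\lambda_{l+1}$.
Lemma \ref{L1} gives $\|P_*\|^2\le2\beta_d\varepsilon$ and $\gamma(P_l)\le2\beta_d\lambda_l/n^2$.
Each $\Pi_{\lambda_l,s}$ determines $Y$, so Proposition \ref{P1} gives
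\[
\|\E[P\mid Y]\|\le\sqrt{2\beta_d\varepsilon}
+\sum_{l<r}\Bigl(C4^d\beta_d\frac{\lambda_l}{n^2}H(\Pi_{\lambda_l,s})\Bigr)^{1/2}.
\]
Average over $s$ modulo $\lambda_r$.
By Jensen's inequality and Lemma \ref{L5}, each term of the sum has average at most $(C4^d\beta_d\varepsilon)^{1/2}$.
\end{proof}

\section{Independence of tests}
In this section the bits are fair.
We call a sequence of outputs $Y_n$ \emph{low-memory} if it comes from either of the following:
\begin{itemize}
\item $(T,S)$-tests with $TS=o(n^2)$;
\item fixed-order tests with $T=O(n)$ and $S=o(n)$.
\end{itemize}

\subsection{A general criterion}
The following criterion does not refer to the Fourier transform.

\begin{proposition}\label{P3}
Let $F_n$ be real functions of the bits such that $\gamma(F_n)=O(1/n)$ and $\max_{s\ne t}\|D_sD_tF_n\|^2=O(1/n^2)$.
If $Y_n$ is low-memory, then $\|\E[F_n\mid Y_n]-\E F_n\|\to0$.
\end{proposition}
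\begin{proof}
Write $F=F_n$.
Its homogeneous parts $F^{(k)}$ satisfy the same hypotheses, and $\sum_kk\|F^{(k)}\|^2=\tr\Gamma_F=O(1)$.
The part of degree above $K$ thus has squared norm $O(1/K)$.
So we may assume that $F$ is homogeneous of a fixed degree $k\ge1$.

Fix $\eta\in(0,1)$.
We construct a partition into a number of cells that is bounded in $n$, a symmetric and reflexive relation ``linked'' on the cells, and a variable $\Pi$ with the following properties.
\begin{enumerate}
\item $\Pi$ determines $Y_n$, and $H(\Pi)=o(n)$.
\item Only $O(\eta n^2)$ pairs of positions lie in linked cells, with a constant independent of $\eta$.
\item For any family of pairwise unlinked cells, once the bits outside them are fixed, the level sets of $\Pi$ are products over these cells.
\end{enumerate}
For a $(T,S)$-test, use Lemma \ref{L5} with $\lambda=\lceil\eta n\rceil$ and the best shift, and link each interval only to itself.

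For a fixed-order test, append an idle pass so that every position is read.
Divide the steps into $O(1/\eta)$ consecutive segments of at most $\eta n$ steps.
Let $\Pi$ list the states at the ends of the segments.
Put two positions in one cell if exactly the same segments read them, and link two cells if some segment reads both.
Properties 1 and 2 are immediate.
A level set of $\Pi$ imposes one condition per segment, and a segment reads at most one cell of an unlinked family.
This gives property 3.

The monomials that contain two positions in linked cells have total squared norm at most $\sum\|D_sD_tF\|^2=O(\eta)$, where the sum runs over such pairs.
The rest of $F$ is a sum of boundedly many forms $F_{\mathcal A}$.
Here $\mathcal A$ is a family of $k$ pairwise unlinked cells, and $F_{\mathcal A}$ collects the monomials with one variable in each of them.

If $v$ is supported in one cell of $\mathcal A$, then $\sum v_tD_tF_{\mathcal A}$ is an orthogonal projection of $\sum v_tD_tF$.
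Hence $\gamma(F_{\mathcal A})\le k\gamma(F)$.
Let $x'$ denote the bits outside $\mathcal A$.
Applying Proposition \ref{P1} for each value of $x'$, we get
\[
\|\E[F_{\mathcal A}\mid Y_n]\|^2\le\|\E[F_{\mathcal A}\mid\Pi,x']\|^2
\le C2^kk\,\gamma(F)H(\Pi\mid x')=o(1).
\]
So $\limsup_n\|\E[F\mid Y_n]\|=O(\sqrt\eta)$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Spectral tests}
\begin{theorem}\label{T1}
Let $h^{(1)},\dots,h^{(r)}\in\mathcal F$ and $W=(W_{h^{(1)}},\dots,W_{h^{(r)}})$.
Let $G$ be a centered normal vector with covariances $\sum_{d\ge2}h^{(a)}_dh^{(b)}_d$.
If $Y_n$ is low-memory, then
\[
\bigl\|\E[\phi(W)\mid Y_n]-\E\phi(G)\bigr\|\longrightarrow0
\]
for every bounded measurable $\phi:\mathbb R^r\to\mathbb R$ that is almost surely continuous at $G$.
\end{theorem}
\begin{proof}
Let $Z=\sum_{d=2}^Ka_dQ_d$ with fixed real $a_d$, and let $\psi$ be $\cos$ or $\sin$.
We check that Proposition \ref{P3} applies to $\psi(Z)$.
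By Lemma \ref{L1},
\[
\|D_tZ\|^2\le\gamma(Z)=O(1/n),\qquad \|D_sD_tZ\|^2=O(1/n^2).
\]
A polynomial $P$ of degree at most $k$ in fair signs satisfies Bonami's inequality $\E P^4\le9^k\|P\|^4$ \cite{OD}.
Taylor's formula gives $|D_t\psi(Z)-\psi'(Z)D_tZ|\le(D_tZ)^2$.
Therefore
\[
\gamma(\psi(Z))\le2\gamma(Z)+2\sum_t\E(D_tZ)^4=O(1/n).
\]
Next, regard $Z$ as a polynomial in real variables.
Then $D_sD_t\psi(Z)$ is the average over $(x_s,x_t)\in[-1,1]^2$ of the mixed derivative of the smooth function $\psi\circ Z$.
With $w=|D_sD_tZ|$, this gives
\[
|D_sD_t\psi(Z)|\le w+(|D_sZ|+2w)(|D_tZ|+2w).
\]
By Bonami's inequality, the right side has norm $O(1/n)$.

Proposition \ref{P3} and Lemma \ref{L2} now show that $\E[e^{iZ}\mid Y_n]\to\exp(-\sum a_d^2/2)$ in $L^2$.
By (\ref{expansion}), for every $h\in\mathcal F$,
\[
\E[e^{iW_h}\mid Y_n]\longrightarrow\exp\Bigl(-\frac12\sum_{d\ge2}h_d^2\Bigr)\quad\text{in }L^2 .
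\]
The map $h\mapsto W_h$ is linear.
So, by L\'evy's theorem, $W$ converges in distribution to $G$ conditionally on any events that are determined by $Y_n$ and have probabilities bounded away from zero.
Fix $\eta>0$, and consider the event that $\E[\phi(W)\mid Y_n]-\E\phi(G)$ exceeds $\eta$, and the event that it is below $-\eta$.
If either probability stayed away from zero along a subsequence, conditioning on that event would contradict the convergence just proved.
Since $\phi$ is bounded, the theorem follows.
\end{proof}

The condition $o(n^2)$ cannot be replaced by a small multiple of $n^2$.
Indeed, a one-pass test can store the first $\eta n$ bits.
Then $\E[Q_2\mid Y_n]$ is the part of $Q_2$ supported on these positions, and its squared norm is at least $c\eta^3$.
Since $Q_2$ is bounded in $L^4$ and $\|\tilde V_n-Q_2\|\to0$, the conclusion of Theorem \ref{T1} fails for $\tilde V_n$.

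\subsection{NIST SP800-22 and the second-level test}
Every test of the suite other than DFTT can be run in one pass.
\begin{itemize}
\item The frequency, block frequency, runs, longest run, cumulative sums and two random excursions tests keep a bounded number of counters.
The backward cumulative sums statistic is a function of the total and of the largest and smallest forward sums.
\item The two template tests keep a short window and counters.
The rank and linear complexity tests keep one block and counters.
\item The serial, approximate entropy and universal tests keep one counter or position for each word of a given length.
As in any implementation, we keep the sum of logarithms in the universal test to $O(\log n)$ digits.
\end{itemize}
With fixed parameters, all fourteen together form a single $(n,O(\log n))$-test.
The parameters may also grow, as long as the total memory is $o(n)$.
By Theorem \ref{T1}, the variance test and DFTT are asymptotically independent of the entire vector of the other p-values.

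The two spectral tests do depend on each other.
For the indicator $h$ of $[0,u)$ with $u=\log20$, we have $h_1=0.05u$ and $h_2=-0.025u(u-2)$.
Thus $\sum_{d\ge2}h_d^2=0.0475-h_1^2\approx0.025064$, in agreement with \cite{Iw18}.
The limiting correlation of $N_1$ and $\tilde V_n$ is $h_2/\sqrt{0.0475-h_1^2}\approx-0.471$.
This completes the asymptotic answer to the question of \cite{IU}.

The suite judges a generator from $M$ sequences, using only the counts of p-values in certain fixed intervals.
A weak dependence might accumulate when $M$ is large, but it does not.
Divide $[0,1]$ into finitely many fixed intervals of positive length, and let $B$ record which of them contain the two spectral p-values.

\begin{corollary}\label{C1}
Let $Y_n$ be low-memory.
There are numbers $\tau_n\to0$ with the following property for every $M$.
Take $M$ independent random sequences, an event $E$ determined by their values of $B$, and an event $E'$ determined by their values of $Y_n$.
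Then
\[
|\Prob(E\cap E')-\Prob(E)\Prob(E')|\le\tau_n\sqrt{\Prob(E)\Prob(E')} .
\]
\end{corollary}
\begin{proof}
Let $\tau_n$ be the maximal correlation between a function of $B$ and a function of $Y_n$.
The Cauchy--Schwarz inequality gives
\[
\tau_n^2\le\sum_b\frac{\Var\Prob(B=b\mid Y_n)}{\Prob(B=b)} .
\]
By Theorem \ref{T1}, the numerators tend to zero and the denominators have positive limits.
Maximal correlation is unchanged when a pair of variables is replaced by $M$ independent copies of the pair \cite{Wit}.
\end{proof}

\section{Evaluation of detection power}
\subsection{Sequences with periodic components}
A \emph{component} is a random vector
\[
\delta_t=n^{-1/2}\cos(2\pi kt/n+\alpha),
\]
where $k\in\{0,\dots,n-1\}$ and $\alpha\in[0,2\pi)$ are independent and uniform.
At this amplitude, its Fourier coefficient has the same order as that of the noise.
Let $\theta$ be the sum of $m$ independent components.
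Under the alternative $\Prob_m$, the bits are independent given $\theta$ and have means $\theta_t$.
If some $|\theta_t|>1$, we use fair bits instead.
The null hypothesis is $\Prob_0$.

We assume $m\le n/\log^2n$.
By Hoeffding's inequality,
\begin{equation}\label{rare}
\Prob(\max_t|\theta_t|>1/2)\le2n\exp(-(\log n)^2/8),
\end{equation}
which is smaller than every power of $1/n$.
Expanding the cosines and averaging over $\alpha$ and $k$ gives
\begin{equation}\label{moments}
\E\delta^U=(4n)^{-d}\nu(U)\quad(|U|=2d),\qquad \E\delta^U=0\quad(|U|\text{ odd}).
\end{equation}

A test with limited memory can compute part of the spectrum.
For a nonempty set $J\subset\{1,\dots,n/2-1\}$ of size $q$, put
\[
R=\sum_{j\in J}(I_j^2-4I_j).
\]
We identify $R$ with its multilinear polynomial, and write $R^{(4)}$ for its part of degree four.

\begin{lemma}\label{L6}
Uniformly in $J$ and $m$,
\[
\E R^{(4)}(\delta)=\frac q{8n}\bigl(1+O(\tfrac1n)\bigr),\qquad
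\E_mR-\E_0R=\frac{mq}{8n}\bigl(1+O(\tfrac1n)\bigr),
\]
and $\Var_mR\le Cq$.
\end{lemma}
\begin{proof}
All quantities below are bounded by powers of $n$, so the event in (\ref{rare}) can be ignored.

\emph{Mean.}
Put $\tilde\delta_j=n^{-1/2}\sum_t\delta_t\omega^{jt}$.
For $j\in J$, its absolute value is $1/2$ with probability $2/n$, and $0$ otherwise.
The term of $R^{(4)}(\delta)$ belonging to $j$ is
\[
n^{-2}\sum_{a,b,a',b'\text{ distinct}}\delta_a\delta_b\delta_{a'}\delta_{b'}\,\omega^{j(a+b-a'-b')}.
\]
Remove the distinctness condition by inclusion--exclusion.
A single index gives a factor of size $|\tilde\delta_j|$, and a class of $r\ge2$ equal indices gives at most $n^{1-r}$.
The term is thus $|\tilde\delta_j|^4+O(|\tilde\delta_j|^2/n+n^{-2})$, which proves the first formula.
By (\ref{moments}), $\E\theta^U=0$ for $1\le|U|\le3$, and $\E\theta^U=m\E\delta^U$ for $|U|=4$.
Since $\E_m[R\mid\theta]=R(\theta)$, the second formula follows.

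\emph{Variance given $\theta$.}
A smooth convex function $f$ of independent variables in $[-1,1]$ satisfies $\Var f\le4\E|\nabla f|^2$ \cite[Chapter 3]{BLM}.
Apply this to $\sum_J|y_j|^4$ and $\sum_J|y_j|^2$.
By orthogonality of the Fourier vectors,
\[
\E\Var_m(R\mid\theta)\le C\sum_{j\in J}\E_m(|y_j|^6+|y_j|^2).
\]
The conditional mean of $y_j$ is bounded by the number of components of frequency $\pm j$, a binomial variable with bounded mean.
The deviation from this mean obeys Hoeffding's inequality.
So every $y_j$ has bounded moments, and the right side is at most $Cq$.

\emph{Variance of $R(\theta)$.}
Put $\mathcal E(\theta)=\sum_{U\ne\emptyset}(D_UR(\theta))^2$, where $D_U=\prod_{t\in U}D_t$.
If $\max|\theta_t|\le1/2$, expanding $R$ around $\theta$ gives $\Var_m(R\mid\theta)\ge(3/4)^4\mathcal E(\theta)$.
Hence $\E\mathcal E(\theta)\le Cq$, and the same holds for a sum $\theta'$ of $m-1$ components.
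We can write
\[
R(\theta'+\delta)-R(\theta')=\sum_{r=1}^4\langle f_r,\delta^{\otimes r}\rangle,\qquad
\sum_r|f_r|^2=\mathcal E(\theta').
\]
Let $e_k=(n^{-1/2}\omega^{kt})_t$.
Then $\delta^{\otimes r}$ is an average of the $2^r$ vectors $e_{\pm k}\otimes\dots\otimes e_{\pm k}$, multiplied by factors of modulus one.
For fixed signs these vectors are orthonormal as $k$ varies.
Bessel's inequality gives $\E_\delta\langle f_r,\delta^{\otimes r}\rangle^2\le|f_r|^2/n$.
The Efron--Stein inequality \cite{BLM} now yields
\[
\Var R(\theta)\le m\,\E\bigl(R(\theta'+\delta)-R(\theta')\bigr)^2\le Cmq/n\le Cq .\qedhere
\]
\end{proof}

If $S\ge C\log n$, one sweep over the sequence computes $\lfloor cS/\log n\rfloor$ of the $y_j$ to any fixed inverse polynomial accuracy.
There is time for $\lfloor T/n\rfloor$ sweeps.
So, for $\varepsilon\le1$, a $(T,S)$-test can compute $R$ to within $n^{-10}$ for a set $J$ of size
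\begin{equation}\label{q}
q\ge c\,\varepsilon n/\log n .
\end{equation}

\subsection{Detection threshold}
\begin{theorem}\label{T2}
Let $\varepsilon=TS/n^2\le1$ and $m\le n/\log^2n$.
\begin{enumerate}
\item For every $(T,S)$-test, the total variation distance between the laws of its output under $\Prob_m$ and $\Prob_0$ is at most
\[
Cm\sqrt{\varepsilon/n}\,\log(e/\varepsilon)+o(1).
\]
\item If $S\ge C\log n$ and $m\sqrt{\varepsilon/(n\log n)}\to\infty$, some $(T,S)$-test distinguishes $\Prob_m$ from $\Prob_0$ with both error probabilities tending to zero.
\item If $m/\sqrt n\to\infty$, the p-value of the variance test tends to zero in probability under $\Prob_m$.
If $m/\sqrt n\to0$, the total variation distance between $\Prob_m$ and $\Prob_0$ tends to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, add the components one at a time.
Fix the sum $\theta$ of the first $l<m$ components, and suppose $\max|\theta_t|\le1/2$.
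Define $\xi$ as in Proposition \ref{P2}.
Adding one more component multiplies the law of the bits by
\[
\Lambda=\E_\delta\prod_t\Bigl(1+\frac{\delta_t\xi_t}{\sqrt{1-\theta_t^2}}\Bigr).
\]
By (\ref{moments}), $\Lambda=1+n^{-1/2}\sum_{d\ge2}(4/3)^dP_d(\xi)$, where $P_d$ is an additive form of degree $2d$.
By Proposition \ref{P2}, the law of the output changes in total variation by at most
\[
\|\E[\Lambda-1\mid Y]\|\le\sqrt{\varepsilon/n}\,\log(e/\varepsilon)\sum_{d\ge2}\frac{C^d}{\sqrt{(2d)!}} .
\]
The series converges.
Average over $\theta$, use (\ref{rare}), and sum over $l$.

For part 2, compare $R$ with the midpoint of its two means.
By Lemma \ref{L6} and Chebyshev's inequality, both error probabilities are $O(n^2/(m^2q))$.
They tend to zero by (\ref{q}).

For part 3, take $J=\{1,\dots,n/2-1\}$.
Parseval's identity gives
\[
\sqrt{2n}\,\tilde V_n=R+n+I_0^2-2I_0-2I_{n/2}.
\]
By Lemmas \ref{L3} and \ref{L6}, under $\Prob_m$ the statistic $\tilde V_n$ has bounded variance and mean $(1+o(1))m/(16\sqrt{2n})+o(1)$.
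This proves the first claim.
The second is part 1 with $T=S=n$, where the test can store the whole sequence.
\end{proof}

For example, take $m=\lfloor n/\log^2n\rfloor$.
The fourteen non-spectral tests with fixed parameters have $\varepsilon=O(n^{-1}\log n)$.
By part 1, the joint law of all their p-values is asymptotically the same as for a truly random sequence.
On the same source, $\tilde V_n$ is of order $\sqrt n/\log^2n$.

\subsection{Correlation with the variance statistic}
The same estimates give the strength of the dependence under the null hypothesis.
The statistic $\tilde V_n$ has mean $O(n^{-1/2})$ and variance $1+o(1)$.
Up to these corrections, $\|\E[\tilde V_n\mid Y]\|$ is its largest correlation with a function of $Y$.

\begin{theorem}\label{T3}
Let $n$ be large, $S\ge C\log n$ and $\varepsilon=TS/n^2\le1$.
Then, with the maximum taken over all $(T,S)$-tests,
\[
c\sqrt{\frac{\varepsilon}{\log n}}\le\max\bigl\|\E[\tilde V_n\mid Y]\bigr\|\le C\sqrt\varepsilon\,\log(e/\varepsilon).
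\]
\end{theorem}
\begin{proof}
By Lemma \ref{L3}, replacing $\tilde V_n$ by $Q_2$ causes an error $O(n^{-1/2})$.
Since $\varepsilon\ge S/n$, both bounds absorb this error when the constant in $S\ge C\log n$ is large.
The upper bound is then Proposition \ref{P2} with $\theta=0$.

For the lower bound, use the test that computes $R$.
By (\ref{moments}) and Lemma \ref{L6},
\[
\E[RQ_2]=\sqrt2\,n^{-3/2}\sum_{|U|=4}\hat R(U)\nu(U)=16\sqrt{2n}\,\E R^{(4)}(\delta)\ge cq/\sqrt n .
\]
Since $\E Q_2=0$ and $\Var R\le Cq$, we get $\|\E[Q_2\mid Y]\|\ge c\sqrt{q/n}$.
Now apply (\ref{q}).
\end{proof}

\section{Conclusion}
The variance test and DFTT are asymptotically independent of every low-memory test.
In particular they are independent of the rest of NIST SP800-22 in the limit, at both the first and the second level.
They therefore cannot be made redundant by adding more streaming tests with sublinear memory.
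Against weak periodic components, the variance test attains the optimal threshold $\sqrt n$, and any $(T,S)$-test that matches it needs $TS$ of order $n^2$.

Three problems remain.
Our constants are not explicit, so the results give no numerical bound at $n=10^6$.
Theorems \ref{T2} and \ref{T3} have logarithmic gaps.
Finally, we do not know whether Theorem \ref{T1} holds for linear-time tests that jump to positions chosen from the bits already read.

\end{document}
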